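# The Prefactor in the $L_1$ Deviation Inequality on an Infinite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

On $a$ symbols, the probability that the empirical distribution of $m$ independent samples is at $L_1$ distance at least $\epsilon$ from the truth is at most $2^a-2$ times the exponential given by Sanov's theorem. We characterize the distributions on a countably infinite alphabet for which this bound survives with a finite constant in place of $2^a-2$, uniformly in $m$ and in $\epsilon$ bounded away from $2$. Poisson distributions qualify, and a geometric distribution qualifies exactly when its ratio $\theta$ is at most $1/2$. When the probabilities are $O(i^{-3})$, we also find the asymptotic value of the prefactor, up to a bounded lattice factor, at each $\epsilon$ where the Sanov exponent equals Vajda's lower bound. For a geometric distribution with $\theta>1/2$, the prefactor is governed by the Bernoulli convolution with parameter $\theta$. For almost every $\epsilon$, it has order $m^{\log 2/\log(1/\theta)-1}$ if that measure is absolutely continuous, and smaller order if it is singular.

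Key words: $L_1$ distance, countable alphabet, Sanov's theorem, Bahadur–Rao asymptotics, concentration function, Bernoulli convolution.

## 1 Preliminaries

Let $P=(p_i)$ be a distribution on $\mathbb N=\{1,2,\ldots\}$, labeled so that $p_1\ge p_2\ge\cdots>0$. Let $\hat P_m$ be the empirical distribution of $m$ independent samples from $P$. We write
$$[j]=\{1,\ldots,j\},\qquad \tau_j=\sum_{i>j}p_i,\qquad k(x)=\#\{i:p_i\ge 1/x\}.$$
Throughout, $0<\epsilon<2$ and $\delta=\epsilon/2$, and logarithms are natural.

For $0<t\le 1-\delta$ let
$$I(t)=(t+\delta)\log\frac{t+\delta}{t}+(1-t-\delta)\log\frac{1-t-\delta}{1-t},$$
and let $I(t)=\infty$ otherwise. The set $\Sigma=\{P(A):A\subseteq\mathbb N\}$ is compact. Define
$$D^*=D^*(\epsilon)=\min_{t\in\Sigma}I(t),\qquad \pi_P=\max_{t\in\Sigma}\min(t,1-t),\qquad \varphi(p)=\frac{1}{1-2p}\log\frac{1-p}{p},$$
with $\varphi(1/2)=2$. With the same definitions on an alphabet of $a$ symbols, Weissman, Ordentlich, Seroussi, Verdú and Weinberger [1] proved
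$$\Pr(\|\hat P_m-P\|_1\ge\epsilon)\le(2^a-2)e^{-mD^*}\le(2^a-2)e^{-m\varphi(\pi_P)\epsilon^2/4}.\tag{1}$$
The inequality $D^*\ge\varphi(\pi_P)\epsilon^2/4$ does not depend on the alphabet being finite [2]. The object of this paper is the *prefactor*
$$R_m(\epsilon)=e^{mD^*}\Pr(\|\hat P_m-P\|_1\ge\epsilon).$$

Let $\xi_1,\xi_2,\ldots$ be independent fair bits, and let $\nu$ be the law of $\sum_i\xi_ip_i$, the mass of a random subset. Put
$$Q(r)=\sup_t\nu([t,t+r]),\qquad \Gamma(n)=\prod_i\left(2-e^{-np_i}\right).$$
Thus $\Gamma(n)$ is the expected number of subsets of the set of symbols seen in a sample of Poisson size with mean $n$. Covering by intervals gives $Q(xr)\le\lceil x\rceil Q(r)$, and $Q(r)\ge r/2$ for $r\le1$.

The function $I$ has a unique minimizer $t_\epsilon\in(0,1-\delta)$ (Proposition 4.1). Its minimum is Vajda's lower bound on the divergence at $L_1$ distance $\epsilon$ (see [3]), and $D^*$ equals this minimum exactly when $t_\epsilon\in\Sigma$. Set
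$$q=t_\epsilon+\delta,\qquad u=\frac{q}{t_\epsilon},\qquad v=\frac{1-q}{1-t_\epsilon},\qquad \lambda=\log\frac uv,\qquad \sigma=I''(t_\epsilon).$$
With $\mathrm{Poi}_x$ denoting the Poisson mass function of mean $x$, let
$$g(x)=\sum_{y\ge0}\max\{\mathrm{Poi}_{ux}(y),\mathrm{Poi}_{vx}(y)\},\qquad G_m=\prod_i g(mp_i).$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $P$ and on the stated range of $\epsilon$, but not on $m$. We write $\asymp$ for equality up to such constants.

## 2 Results

We ask what takes the place of $2^a-2$ in (1) when $a=\infty$. The first theorem says when a constant will do.

**Theorem 2.1** *For any $P$ as above, the following are equivalent.*

*(i) For each $\epsilon_0<2$ there is a $C$ such that, for all $m\ge1$ and $\epsilon\le\epsilon_0$,*
$$\Pr(\|\hat P_m-P\|_1\ge\epsilon)\le Ce^{-mD^*(\epsilon)}.$$

*(ii)* $\displaystyle\sup_{n\ge1}\ n^{-1/2}\,\Gamma(n)\,Q(n^{-1/2})<\infty$.

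*When they hold, there is also a $C$ such that, for all $m\geq 1$ and all $\epsilon$,*
$$\Pr(\|\hat P_m-P\|_1\ge\epsilon)\le Ce^{-m\varphi(\pi_P)\epsilon^2/4}.\tag{2}$$

**Corollary 2.2** *The conditions of Theorem 2.1*

*(a) hold if $p_{i+1}\le p_i/2$ for all large $i$, and in particular for every Poisson distribution;*

*(b) fail unless $p_i=O(2^{-i}\log i)$;*

*(c) hold for the geometric distribution $p_i=(1-\theta)\theta^{i-1}$ if and only if $\theta\le1/2$, and for $\theta>1/2$ even (2) fails for every $C$;*

*(d) hold for the two-sided geometric distribution, proportional to $\theta^{|j|}$ on $\mathbb Z$, if and only if $\theta\le1/8$.*

The next theorem evaluates the prefactor, whether or not it is bounded.

**Theorem 2.3** *Suppose that $p_i=O(i^{-3})$ and $t_\epsilon\in\Sigma$. Then, as $m\to\infty$,*
$$R_m(\epsilon)=(\Lambda_m+o(1))\,\frac{G_m}{\sqrt{2\pi mq(1-q)}}\int e^{-m\sigma(t-t_\epsilon)^2/2}\,d\nu(t),\tag{3}$$
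*where $1\le(e^\lambda-1)\Lambda_m\le e^\lambda$. This is uniform over such $\epsilon$ in a compact subset of $(0,2)$. If also $k(2x)-k(x)\to\infty$ as $x\to\infty$, one may take $\Lambda_m=1/\lambda$.*

For the geometric distribution, $\nu$ is the Bernoulli convolution $\nu_\theta$, scaled to $[0,1]$. Its *local dimension* at $t$ is $\lim_{r\to0}\log\nu_\theta([t-r,t+r])/\log r$, when the limit exists.

**Theorem 2.4** *Let $p_i=(1-\theta)\theta^{i-1}$ with $1/2\le\theta<1$, and let $\kappa=\log2/\log(1/\theta)$. The following hold for fixed $\epsilon$ as $m\to\infty$.*

*(a) For every $\epsilon$, $\ cm^{(\kappa-1)/2}\le R_m(\epsilon)\le Cm^{\kappa-1/2}$.*

*(b) If $\nu_\theta$ has local dimension $d$ at $t_\epsilon$, then $R_m(\epsilon)=m^{\kappa-(1+d)/2+o(1)}$.*

*(c) If $\nu_\theta$ is absolutely continuous, then $R_m(\epsilon)\asymp m^{\kappa-1}$ for almost every $\epsilon$. If $\nu_\theta$ is singular, then $R_m(\epsilon)=o(m^{\kappa-1})$ for almost every $\epsilon$.*

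*(d) If $1/\theta$ is a Pisot number in $(1,2)$, there are $\gamma_1<\kappa-1<\gamma_2$ such that $R_m(\epsilon)=m^{\gamma_1+o(1)}$ for almost every $\epsilon$, and $R_m(\epsilon)=m^{\gamma_2+o(1)}$ for a dense set of $\epsilon$. If $\theta$ is rational, then $R_m(\epsilon)\le m^{\kappa-1+o(1)}$ for every $\epsilon$.*

Section 3 compares these results with earlier work, and Section 4 contains the proofs.

## 3 Discussion

The factor $2^a$ in (1), which also appears in the Bretagnolle–Huber–Carol inequality [4, Proposition A.6.6], comes from a union bound over subsets. Mardia et al. [5] improve it when $a$ is comparable to $m$ or larger, but their bounds also diverge with $a$.

For countable alphabets, Berend and Kontorovich [6] and Cohen, Kontorovich and Wolfer [7] use concentration about the mean. This route gives $\exp(-m(\epsilon-\mathbb E\|\hat P_m-P\|_1)^2/2)$, which exceeds $e^{-m\epsilon^2/2}$ by a factor of at least $e^{c\epsilon\sqrt m}$ once $\epsilon\sqrt m$ is large. Berend, Harremoës and Kontorovich [3] study $D^*$ for general distributions, and Beirlant et al. [8] obtain the exponential rate along refining partitions. Results on the exponential scale do not determine $R_m$, and we know of no earlier determination of its order for a fixed distribution with infinite support.

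The closest analogue of Theorem 2.1 is the Dvoretzky–Kiefer–Wolfowitz inequality, in the forms due to Massart [9] and, with a divergence exponent, Reeve [10]. There the supremum of $\hat P_m(A)-P(A)$ over a chain of sets costs only a constant factor. Theorem 2.1 identifies the distributions for which the supremum over all sets costs only a constant factor.

Condition (ii) can be read as a count. At $n=m\delta^2$ the sample distinguishes about $\Gamma(n)$ subsets. A fraction at most about $Q(n^{-1/2})$ of them have nearly optimal mass. Each of these carries the factor $n^{-1/2}$ of Bahadur and Rao [11]. Our proofs combine their tilting method with Poissonization and with the reduction to subsets used in [1].

For $\theta\ge1/2$ we have $\Sigma=[0,1]$, so all these geometric distributions have the same exponent $D^*$. Their prefactors, however, depend on the arithmetic of $\theta$. The measure $\nu_\theta$ is either absolutely continuous or singular [12], so Theorem 2.4(c) makes Erdős's problem of deciding between the two equivalent to a question about $L_1$ deviations. The measure is singular when $1/\theta\in(1,2)$ is Pisot [13], and absolutely continuous for almost every $\theta\in(1/2,1)$ [14]. Further singular parameters are announced in [15]. When $\theta=2^{-1/j}$, it is a convolution of $j$ uniform distributions, and (3) gives $R_m(\epsilon)\asymp m^{j-1}$ for every $\epsilon$. In particular, for $p_i=2^{-i}$ the probability has exactly the order $e^{-mD^*}$.

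The constants in Theorem 2.1 are not explicit, and we do not claim that the one in (i) stays bounded as $\epsilon_0\to2$. Theorem 2.3 does not cover heavier tails or the case $t_\epsilon\notin\Sigma$.

## 4 Proofs of main theorems

Let $N_i$ be the number of occurrences of symbol $i$, and write
$$\mu_i=mp_i,\qquad N(A)=\sum_{i\in A}N_i,\qquad \hat A=\{i:N_i>\mu_i\}.$$
The event under study is $\{T\ge m\delta\}$, where
$$T=\sum_i(N_i-\mu_i)_+=\sum_i(\mu_i-N_i)_+=N(\hat A)-mP(\hat A).$$
Let $b(t)=\Pr(\mathrm{Bin}(m,t)\ge m(t+\delta))$.

We use two standard facts. Multinomial counts are negatively associated [16]. In particular, $\mathbb E\prod f_i(N_i)\le\prod\mathbb Ef_i(N_i)$ for nonnegative $f_i$ that are all nondecreasing or all nonincreasing. Also, the total variation distance (half the $L_1$ distance) between $\mathrm{Bin}(y,p)$ and $\mathrm{Poi}_{yp}$ is at most $p$ [17].

We also need six propositions, whose proofs are deferred to Appendix A.

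**Proposition 4.1** *On $(0,1-\delta)$,*
$$I'(t)=\log\frac{(t+\delta)(1-t)}{t(1-t-\delta)}-\frac{\delta}{t(1-t)},\qquad I''(t)=\frac{\delta^2}{t^2(t+\delta)}+\frac{\delta^2}{(1-t)^2(1-t-\delta)}\ge8\delta^2.$$
*The map $\epsilon\mapsto t_\epsilon$ is a decreasing diffeomorphism of $(0,2)$ onto $(0,1/2)$. Moreover, $\lambda=u-v$ and $\sigma=(u-1)^2/q+(1-v)^2/(1-q)$.*

**Proposition 4.2** *With an absolute constant $C$, for $0<t\le1-\delta$,*
$$b(t)\le e^{-mI(t)}\min\left\{1,\frac{C}{\delta\sqrt{m(t+\delta)(1-t-\delta)}}\right\}.$$
*If $t$ and $1-t-\delta$ are bounded away from zero, then $b(t)\ge cm^{-1/2}e^{-mI(t)}$ for large $m$.*

**Proposition 4.3** *If $m\delta^2\ge4\sum_{i\le l}1/p_i$, then $\Pr(T\ge m\delta)\ge\frac12\sum_{A\subseteq[l]}b(P(A))$.*

**Proposition 4.4** *For $j\ge0$, $s,y>0$ and either choice of sign,*
$$\Pr\Big(\sum_{i>j}\big(\pm(N_i-\mu_i)\big)_+\ge y\Big)\le\exp\Big(-sy+s\sqrt m\sum_i\sqrt{p_i}+m\tau_js^2e^{2s}\Big).$$

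**Proposition 4.5** *Assume (ii) of Theorem 2.1, and let $\tilde\Gamma(n)=\prod_i\big(1+\sqrt{1-e^{-np_i}}\big)$. Then $p_i=O(2^{-i}\log i)$, and for all $n,x\ge1$,*
$$\sum_i\min(1,np_i)\le C\log(2n),\qquad \tilde\Gamma(xn)\,Q(n^{-1/2})\le Cx\sqrt n.$$

**Proposition 4.6** *We have $2-e^{-x(\sqrt u-\sqrt v)^2/2}\le g(x)\le2-e^{-\lambda x}$. For $B\subseteq[J]$, let*
$$T_B(\mathbf y)=\sum_{i\in B}(y_i-\mu_i)+\sum_{i>J}(y_i-\mu_i)_+ .$$
*Let $Y_1,Y_2,\ldots$ be independent, with mass function $\mathrm{Poi}_{u\mu_i}$ for $i\in B$, $\mathrm{Poi}_{v\mu_i}$ for $i\in[J]\setminus B$, and $\max\{\mathrm{Poi}_{u\mu_i},\mathrm{Poi}_{v\mu_i}\}/g(\mu_i)$ for $i>J$. Then, for every count vector $\mathbf y$ with sum $m$,*
$$\Pr(N=\mathbf y)=\frac{e^{-mI(t_\epsilon)}\prod_{i>J}g(\mu_i)}{\mathrm{Poi}_m(m)}\;e^{-\lambda(T_B(\mathbf y)-m\delta)}\Pr(Y=\mathbf y).$$

We begin with Theorem 2.3, which is used for the necessity half of Theorem 2.1.

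**Proof of Theorem 2.3:** All estimates below are uniform for $\epsilon$ in a compact set. Denote the integral in (3) by $M_m$. Choose a set of mass $t_\epsilon$, and require $\xi_1,\ldots,\xi_j$ to agree with its indicator. This shows that $M_m\ge2^{-j}e^{-m\sigma\tau_j^2/2}$. Since $\tau_j=O(j^{-2})$, the choice $j=\lceil m^{1/5}\rceil$ gives
$$M_m\ge e^{-Cm^{1/5}}.\tag{4}$$

Let $J=k(m/\log^2m)$ and $h=m^{0.35}$. Then $J=O(m^{1/3})$ and
$$m\tau_J\le\sum_i\min(\mu_i,\log^2m)=O(m^{1/3}\log^2m)=o(h).$$
Since $T=\max_{B\subseteq[J]}T_B(N)$, we have
$$\Pr(T\ge m\delta)\le U:=\sum_{B\subseteq[J]}\Pr(T_B(N)\ge m\delta).$$
We first evaluate $U$, and then show that this union bound is asymptotically exact.

The bounds on $g$ give $2^J\prod_{i>J}g(\mu_i)=(1+o(1))G_m$. Proposition 4.6 and Stirling's formula therefore give
$$U=(1+o(1))\sqrt{2\pi m}\;G_m\,e^{-mD^*}\,\mathbb EF,\tag{5}$$
where
$$F=\sum_{y\in\mathbb Z,\ y\ge y_0}e^{-\lambda(y-y_0)}\,\mathrm{Poi}_{umt}(y)\,\mathrm{Poi}_{vm(1-\tau_J-t)}(m-Z-y).$$
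Here $t=P(B)$ for a uniformly random $B\subseteq[J]$, independent of $(Y_i)_{i>J}$, and
$$Z=\sum_{i>J}Y_i,\qquad V=\sum_{i>J}(Y_i-\mu_i)_+\le Z,\qquad y_0=m(t+\delta)-V.$$
Note that $F\le1$.

For $i>J$, the mass function of $Y_i$ is at most the sum of the two Poisson mass functions. Hence
$$\mathbb E(e^{Y_i}-1)\le\big(e^{(e-1)u\mu_i}-1\big)+\big(e^{(e-1)v\mu_i}-1\big)\le e^{(e-1)(u+v)\mu_i}-1.$$
It follows that $\Pr(Z>h)\le e^{-h/2}$ for large $m$. The terms of $F$ with $y>y_0+h$ sum to at most $e^{-\lambda h}$.

Now suppose that $Z\le h$ and $0\le y-y_0\le h$, and put $x=t-t_\epsilon$. The arguments of the two Poisson mass functions differ from their means by
$$-m(u-1)x+O(h)\qquad\text{and}\qquad-m(1-v)x+O(h).$$
If $|x|>m^{-0.39}$, the Chernoff bound for the first Poisson law shows that these terms sum to $O(e^{-cm^{0.22}})$.

If $|x|\le m^{-0.39}$, the two means are $mq$ and $m(1-q)$ up to factors $1+O(m^{-0.39})$, and both deviations are $o(m^{2/3})$. By Stirling's formula and the expression for $\sigma$ in Proposition 4.1, the product of the two mass functions is
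$$\frac{1+o(1)}{2\pi m\sqrt{q(1-q)}}\;e^{-m\sigma x^2/2}.$$
Indeed, the error in the exponent is $O(m^{-0.17}+h|x|+h^2/m)=o(1)$. Thus, for every $x$, on $\{Z\le h\}$ we have
$$F=\frac{(1+o(1))\,\ell(y_0)}{2\pi m\sqrt{q(1-q)}}\;e^{-m\sigma x^2/2}+O(e^{-cm^{0.22}}),\qquad \ell(y_0)=\frac{e^{-\lambda(\lceil y_0\rceil-y_0)}}{1-e^{-\lambda}}.\tag{6}$$

The variable $t+\sum_{i>J}\xi_ip_i$ has law $\nu$ and differs from $t$ by at most $h/m$. Using it in place of $t$ in the Gaussian factor preserves (6). By (4), all the additive errors are $o(M_m/m)$. Hence (5) shows that $e^{mD^*}U$ equals the right side of (3), with $\Lambda_m$ a weighted average of values of $\ell$. This gives the stated range for $\Lambda_m$.

For the lower bound, let $E_B=\{T_B(N)\ge m\delta,\ \sum_{i>J}N_i\le h\}$. The calculation above shows that $\sum_B\Pr(E_B)=(1+o(1))U$. Condition on values of $N(B)$ and $(N_i)_{i>J}$ for which $E_B$ holds. For $i\in B$, the count $N_i$ is then binomial with mean at least $(1+\delta/2)\mu_i$. For $i\in[J]\setminus B$, it is binomial with mean at most $(1-\delta/2)\mu_i$.

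Since $\mu_i\ge\log^2m$ on $[J]$, the Chernoff bound gives $\hat A\cap[J]=B$ with conditional probability at least $1-Je^{-c\log^2m}=1-o(1)$. The events $E_B\cap\{\hat A\cap[J]=B\}$ are disjoint and each implies $T\ge m\delta$. This proves (3).

Finally, suppose that $k(2x)-k(x)\to\infty$, and fix an integer $l\ge1$. The number of $i$ with $1/(4l)\le\mu_i<1/(2l)$ tends to infinity. For each such $i$, the variable $(Y_i-\mu_i)_+$ equals $0$ or $-\mu_i$ modulo $1$, each with probability bounded below. Its $l$th Fourier coefficient therefore has modulus at most $1-c_l$, for some $c_l>0$.

By independence, every nonzero Fourier coefficient of $V$ modulo $1$ tends to zero. So $V$ modulo $1$ converges to the uniform law, uniformly over arcs. Consequently $\mathbb E[\ell(y_0)\mid B]\to\int_0^1\ell=1/\lambda$ uniformly in $B$, and $\Lambda_m\to1/\lambda$. □

**Proof of Theorem 2.1:** *Sufficiency of (ii).* Fix $\delta_0=\epsilon_0/2<1$. Let $\delta\le\delta_0$, and put $n=m\delta^2$ and $r=n^{-1/2}$. Applying $I(t)\le\delta^2/(t(1-t))$ to a fixed atom $t=p_i\le1-\delta_0$ gives a constant $K$ with
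$$mD^*\le Kn.$$
So $R_m\le e^{Kn}$, and we may assume that $n$ exceeds any given constant. By Proposition 4.5, $\sum_i\sqrt{p_i}<\infty$, and for large $x$,
$$k(x^{3/4})\le C\log x,\qquad \tau_{k(x^{3/4})}\le Cx^{-3/4}\log x\le x^{-1/2}.\tag{7}$$

*Step 1: discarding extreme outcomes.* Let $L=K+9$. Proposition 4.4, with $j=0$ and $s=\delta$, gives $\Pr(T>Lm\delta)\le e^{-Kn}$ for large $n$.

Next take $s=(K+2)\delta$ and $y=m\delta$, and fix $j_0$ with $\tau_{j_0}(K+2)^2e^{2(K+2)}\le1$. For $j=j_0$ and large $n$, both probabilities in Proposition 4.4 are at most $e^{-Kn}$. If $\hat A$ is disjoint from $[j_0]$ or contains $[j_0]$, then $T$ is one of the two sums in that proposition. Hence, with $\eta=p_{j_0}$,
$$\Pr(T\ge m\delta)\le3e^{-Kn}+\Pr\big(m\delta\le T\le Lm\delta,\ \eta\le P(\hat A)\le1-\eta\big).$$

*Step 2: a weighted union bound.* Call a pair $(A,y)$ admissible if $A$ is finite, $\eta\le P(A)\le1-\eta$, and $y\le m$ is an integer with $m\delta\le y-mP(A)\le Lm\delta$. Taking suprema over admissible pairs, with $\sup\emptyset=0$, define
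$$\alpha_i=\sup_{(A,y):\,i\in A}\Pr(N_i>\mu_i\mid N(A)=y),\qquad \beta_i=\sup_{(A,y):\,i\notin A}\Pr(N_i\le\mu_i\mid N(A)=y).$$
Put $w(A)=\prod_{i\in A}\alpha_i\prod_{i\notin A}\beta_i$.

Given $N(A)=y$, the counts inside and outside $A$ are independent multinomial vectors. Negative association gives $\Pr(\hat A=A\mid N(A)=y)\le w(A)$ for admissible pairs. Therefore
$$\Pr(T\ge m\delta)\le3e^{-mD^*}+\sum_Aw(A)\,b(P(A)).\tag{8}$$
Here and in Steps 3 and 4, $A$ ranges over finite sets with $\eta\le P(A)\le\min(1-\eta,1-\delta)$.

The conditional laws defining $\alpha_i$ and $\beta_i$ are binomial, with success probabilities at most $p_i/\eta$. Their means lie in $[\mu_i,(1+L\delta/\eta)\mu_i]$ and $[(1-L\delta/\eta)\mu_i,\mu_i]$, respectively. By the Hellinger bound, the total variation distance between $\mathrm{Poi}_x$ and $\mathrm{Poi}_{x'}$ is at most $(1-e^{-(\sqrt x-\sqrt{x'})^2})^{1/2}$. Poisson approximation then gives, with $K_1=4L^2/\eta^2$,
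$$\alpha_i+\beta_i\le1+\frac{2p_i}{\eta}+\sqrt{1-e^{-K_1np_i}}.\tag{9}$$
Also $\alpha_i,\beta_i\le1$. Since $N_i>\mu_i$ requires $N_i\ge1$, we have $\alpha_i\le\mu_i/\eta$.

*Step 3: sets away from the endpoint $1-\delta$.* Let $H=[k(n^{3/4})]$. By (7), the symbols outside $H$ have total mass at most $r$. If $P(A)\in[t,t+r]$, then $P(A\cap H)\in[t-r,t+r]$. The number of possibilities for $A\cap H$ is thus at most
$$2^{|H|}\,\nu([t-r,t+2r])\le3\cdot2^{|H|}Q(r).$$
Each factor of $\tilde\Gamma(K_1n)$ indexed by $H$ is at least $2-e^{-n^{1/4}}$, so these factors have product at least $c2^{|H|}$. Summing over $A\setminus H$ with (9), and applying Proposition 4.5, we obtain for every $t$
$$\sum_{A:\,P(A)\in[t,t+r]}w(A)\le C\,\tilde\Gamma(K_1n)\,Q(r)\le C\sqrt n.\tag{10}$$

Let $t_-\le t_\epsilon\le t_+$ be the nearest points of $\Sigma$ on the two sides of $t_\epsilon$. Since $I''\ge8\delta^2$, each $t\in\Sigma$ satisfies
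$$mI(t)\ge mD^*+4n\min\{(t-t_-)^2,(t-t_+)^2\}.$$
Splitting into intervals of length $r$ and using (10) gives
$$\sum_Aw(A)e^{-mI(P(A))}\le C\sqrt n\,e^{-mD^*}.$$
Write $z(A)=1-\delta-P(A)$. By Proposition 4.2,
$$b(P(A))\le e^{-mI(P(A))}\min\big\{1,\,C(nz(A))^{-1/2}\big\}.\tag{11}$$
So for any constant $z_0>0$, the sets with $z(A)\ge z_0$ contribute $O(e^{-mD^*})$ to (8).

*Step 4: sets near the endpoint.* Here the square root in (11) gives less help, and we use the steepness of $I$. Take $z_0\le\eta/2$. If some $A$ in (8) has $z(A)<z_0$, then $\delta\ge\eta/2$, so $n\asymp m$. By the formula for $I'$, a sufficiently small $z_0$ ensures that
$$I'(1-\delta-z)\ge\tfrac12\log(1/z)\ge1\qquad(0<z\le2z_0),$$
uniformly for $\eta/2\le\delta\le\delta_0$. Fix $j_1$ with $\tau_{j_1}\le z_0$.

Let $m^{-1/2}\le\zeta\le z_0$ and $z(A)\le\zeta$. Delete the elements of $A\setminus[j_1]$ in decreasing order of index. While $i$ is being deleted, the mass stays within $\zeta+\tau_{i-1}$ of $1-\delta$. The remaining set has $I(P(A\cap[j_1]))\ge D^*$. Hence
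$$mI(P(A))\ge mD^*+\sum_{i\in A,\ i>j_1}s_i\mu_i,\qquad s_i=\tfrac12\log\frac1{\zeta+\tau_{i-1}}\ge1.$$
Since $\alpha_i\le\mu_i/\eta$, this yields
$$\sum_{A:\,z(A)\le\zeta}w(A)e^{-mI(P(A))}\le2^{j_1}e^{-mD^*}\exp\Big(\frac1\eta\sum_{i>j_1}\mu_ie^{-s_i\mu_i}\Big).$$

By (7), the indices $i\le k(m^{3/4})$ contribute $o(1)$ to the last sum. All the other indices have $\tau_{i-1}\le m^{-1/2}\le\zeta$, and so $s_i\ge s:=\frac12\log(1/(2\zeta))$. By Proposition 4.5, their contribution is at most
$$\frac1s\sum_i\min(1,s\mu_i)\le\frac{C\log m}{s}.$$
Thus, with a constant $K_2$ that does not depend on $z_0$,
$$\sum_{A:\,z(A)\le\zeta}w(A)e^{-mI(P(A))}\le C2^{j_1}\,m^{K_2/\log(1/(2\zeta))}\,e^{-mD^*}.\tag{12}$$

Choose $z_0$ so small that $K_2/\log(1/(2z_0))\le1/4$. Taking $\zeta=m^{-1/2}$ in (12) shows that the sets with $z(A)\le m^{-1/2}$ contribute $O(e^{-mD^*})$ to (8). For the sets with $m^{-1/2}<z(A)<z_0$, take $\zeta=z_0$. The resulting factor $m^{1/4}$ is cancelled by the factor $Cm^{-1/4}$ from (11). This proves (i).

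*Necessity of (ii).* Assume (i). Fix $j$ with $\tau_{j-1}\le1/4$, and let $\mathcal E=\{\epsilon:p_j\le t_\epsilon\le1/4\}$. By Proposition 4.1, $\mathcal E$ is a compact subset of $(0,2)$. Let $\delta_1=\frac12\min\mathcal E$.

We first show that Theorem 2.3 applies. For large $l$, take $m=\lceil4l/(\delta_1^2p_l)\rceil$. The $2^{l-j}$ subsets of $[l]$ with least element $j$ have masses in $[p_j,1/4]$. For some $\epsilon\in\mathcal E$, at least $2^{l-j}m^{-1/2}$ of these masses lie within $m^{-1/2}$ of $t_\epsilon$. Each such set satisfies
$$mI(P(A))\le mI(t_\epsilon)+C\le mD^*+C.$$
Propositions 4.2 and 4.3 give $R_m(\epsilon)\ge c2^l/m$. By (i), it follows that $p_l=O(l2^{-l})$.

Now let $m$ be any large integer and $r=m^{-1/2}$. Adding an independent variable cannot increase a concentration function. So $\sum_{i>j}\xi_ip_i$ lies in some interval of length $r$ with probability at least $Q(r)/2$. Choose a possible value $t'$ of this sum in that interval, and choose $\epsilon\in\mathcal E$ with $t_\epsilon=p_j+t'$. Then $t_\epsilon\in\Sigma$ and
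$$\nu([t_\epsilon-r,t_\epsilon+r])\ge2^{-j-1}Q(r).$$
Proposition 4.6 gives $G_m\ge\Gamma(c_1m)$ for a constant $c_1>0$, uniformly on $\mathcal E$. By (3) and (i),
$$m^{-1/2}\,\Gamma(c_1m)\,Q(m^{-1/2})\le CR_m(\epsilon)\le C.$$
Taking $m=\lceil n/c_1\rceil$, and using the monotonicity of $\Gamma$ and the covering bound for $Q$, gives (ii).

*Proof of (2).* For $t\le1-\delta$ we have $I(t)\ge\delta\log\frac1{1-\delta}-\log2$. So there is an $\epsilon_0<2$ with $D^*(\epsilon_0)\ge\varphi(\pi_P)$. For $\epsilon\le\epsilon_0$, use (i) and $D^*\ge\varphi(\pi_P)\epsilon^2/4$. For $\epsilon_0<\epsilon<2$, the probability is at most $Ce^{-mD^*(\epsilon_0)}\le Ce^{-m\varphi(\pi_P)\epsilon^2/4}$. □

**Proof of Corollary 2.2:** Part (b) is contained in Proposition 4.5. In the other three parts, $p_{i+d}\le p_i/2$ for some fixed $d$ and all large $i$. Then $\sum_{i\le k(n)}e^{-np_i}$ and $n\tau_{k(n)}$ are bounded, so
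$$\Gamma(n)\asymp2^{k(n)}.\tag{13}$$

(a) Suppose that $p_{i+1}\le p_i/2$ for $i\ge j$. Distinct subsets of $\{j,\ldots,k(1/r)\}$ have masses at least $r$ apart, so $Q(r)\le C2^{-k(1/r)}$. Also $k(n)-k(\sqrt n)\le\frac12\log_2n+C$. With (13), these give (ii).

(c) The case $\theta\le1/2$ follows from (a). If $\theta>1/2$, then $p_i\le\tau_i$ for all $i$, and greedy selection shows that $\Sigma=[0,1]$. In particular $\pi_P=1/2$, and there is a set $A_0$ of mass $1/2$.

Let $n=4\sum_{i\le2l}1/p_i\asymp\theta^{-2l}$. The $2^l$ subsets of $[2l]$ that agree with $A_0$ on $[l]$ have masses $t$ with $|t-1/2|\le\theta^l\le Cn^{-1/2}$. Fix a large $l$, put $\delta=\sqrt{n/m}$, and let $m\to\infty$. By the central limit theorem, each corresponding $b(t)$ tends to the standard normal tail at $\sqrt{n/(t(1-t))}$, which is at least $cn^{-1/2}e^{-2n}$. By Proposition 4.3, the constant in (2) would have to be at least $c(2\theta)^l$ for every large $l$. So (2) fails, and hence so does (i).

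(d) With $\kappa=\log2/\log(1/\theta)$, (13) gives $\Gamma(n)\asymp n^{2\kappa}$. The symbols $\pm j$ contribute $0$, $1$ or $2$ times their common mass to a random subset, with probabilities $\frac14,\frac12,\frac14$. Setting the first $l$ of these digits equal to $1$ shows that $Q(r)\ge cr^\kappa$.

If $\theta\le1/3$, distinct strings of $l$ digits give sums at least $c\theta^l$ apart, and each string has probability at most $2^{-l}$. In that case we also have $Q(r)\le Cr^\kappa$. The quantity in (ii) is therefore at least $cn^{(3\kappa-1)/2}$, and it has this order when $\theta\le1/3$. It is bounded exactly when $\kappa\le1/3$, that is, when $\theta\le1/8$. □

**Proof of Theorem 2.4:** Here $\Sigma=[0,1]$, so Theorem 2.3 applies to every $\epsilon$. By Proposition 4.6 and (13), $G_m\asymp m^\kappa$. Hence
$$R_m(\epsilon)\asymp m^{\kappa-1/2}M_m.\tag{14}$$
Writing $\rho(r)=\nu_\theta([t_\epsilon-r,t_\epsilon+r])$, we have
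$$c\,\rho(m^{-1/2})\le M_m\le\rho(m^{-1/2}\log m)+e^{-\sigma(\log m)^2/2}.\tag{15}$$
Fixing the first $l$ bits gives $\rho(\theta^l)\ge2^{-l}$, so $\rho(r)\ge cr^\kappa$. Parts (a) and (b) follow from (14), (15) and $M_m\le1$.

For (c), let $f$ be the density of the absolutely continuous part of $\nu_\theta$. By the Lebesgue differentiation theorem and Proposition 4.1, for almost every $\epsilon$ we have $\rho(r)/(2r)\to f(t_\epsilon)<\infty$ as $r\to0$. For such $\epsilon$, dominated convergence gives
$$\sqrt m\,M_m=\int_0^\infty\sqrt m\,\rho(x/\sqrt m)\,\sigma xe^{-\sigma x^2/2}\,dx\ \longrightarrow\ \sqrt{2\pi/\sigma}\,f(t_\epsilon).$$
In the singular case, $f=0$ almost everywhere. In the absolutely continuous case, $f>0$ almost everywhere on $[0,1]$, by a theorem of Mauldin and Simon [18]. This proves (c).

For (d), suppose first that $1/\theta\in(1,2)$ is Pisot. The local dimension of $\nu_\theta$ equals a constant greater than $1$ at Lebesgue-almost every point of $[0,1]$ [19, Proposition 1.4]. It equals a constant less than $1$ at $\nu_\theta$-almost every point (see [19, Remark 3.2(1)] and the references there). The latter points are dense, because $\nu_\theta$ has full support. Now apply (b) and Proposition 4.1.

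If $\theta\in(1/2,1)$ is rational, Shmerkin [20, Theorem 1.5] proved that $\rho(r)\le C_\gamma r^{1-\gamma}$ for every $\gamma>0$. This also holds for $\theta=1/2$, where $\nu_\theta$ is uniform. The last assertion follows from (14) and (15). □

## Appendix

## A Proofs of propositions

**Proof of Proposition 4.1:** The formulas follow by differentiation, and the bound on $I''$ follows from $t^{-2}+(1-t)^{-2}\ge8$. Since $I'$ increases from $-\infty$ to $\infty$, the minimizer is unique and interior. The identities $u-1=\delta/t_\epsilon$ and $1-v=\delta/(1-t_\epsilon)$ turn $I'(t_\epsilon)=0$ into $\lambda=u-v$. They also give the formula for $\sigma$.

With $x=(1+\delta)/(1-\delta)$, we have $I'((1-\delta)/2)=2\log x-(x-1/x)<0$. If $\delta<1/2$, then $I'(1/2)=\log\frac{1+2\delta}{1-2\delta}-4\delta>0$. Hence
$$(1-\delta)/2<t_\epsilon<\min(1/2,\,1-\delta),$$
which gives the limits $1/2$ and $0$ at the two ends. It also gives $t_\epsilon+q>1$, so at $t_\epsilon$,
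$$\frac{\partial I'}{\partial\delta}=\frac1{q(1-q)}-\frac1{t_\epsilon(1-t_\epsilon)}>0.$$
By the implicit function theorem, $t_\epsilon$ is smooth with negative derivative. □

**Proof of Proposition 4.2:** If $t=1-\delta$, then $b(t)=t^m=e^{-mI(t)}$. Otherwise, let $S\sim\mathrm{Bin}(m,t+\delta)$ and $s=\log\frac{(t+\delta)(1-t)}{t(1-t-\delta)}\ge4\delta$. A change of measure gives
$$b(t)=e^{-mI(t)}\sum_{y\ge m(t+\delta)}e^{-s(y-m(t+\delta))}\Pr(S=y).$$
The sum is at most $1$. It is also at most $\max_y\Pr(S=y)/(1-e^{-4\delta})$, and $\max_y\Pr(S=y)\le C(\operatorname{Var}S)^{-1/2}$. For the lower bound, keep only the term $y=\lceil m(t+\delta)\rceil$ and use Stirling's formula, noting that $s$ is bounded. □

**Proof of Proposition 4.3:** Fix $A\subseteq[l]$, and condition on a value $N(A)\ge m(P(A)+\delta)$. Each $N_i$ is then binomial. Its mean is at least $(1+\delta)\mu_i$ if $i\in A$, and at most $(1-\delta)\mu_i$ otherwise.

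A binomial variance is at most the mean. So, by Chebyshev's inequality, $\hat A$ and $A$ disagree at $i$ with probability at most $2/(\delta^2\mu_i)$. These bounds sum to at most $1/2$ over $[l]$. Therefore
$$\Pr\big(N(A)\ge m(P(A)+\delta),\ \hat A\cap[l]=A\big)\ge\tfrac12b(P(A)).$$
These events are disjoint, and each implies $T\ge m\delta$. □

**Proof of Proposition 4.4:** Let $X=\pm(N_i-\mu_i)$. Then $\mathbb EX^2\le\mu_i$ and
$$\mathbb Ee^{2sX}\le\exp\big(\mu_i(e^{2s}-1-2s)\big)\le\exp(2\mu_is^2e^{2s}).$$
From $e^{sX_+}\le1+s|X|e^{sX}$ and the Cauchy–Schwarz inequality,
$$\mathbb Ee^{sX_+}\le1+s\sqrt{\mu_i}\,\exp(\mu_is^2e^{2s})\le\exp\big(s\sqrt{\mu_i}+\mu_is^2e^{2s}\big).$$
Multiply over $i>j$, using negative association and monotone convergence, and apply Markov's inequality. □

**Proof of Proposition 4.5:** Condition (ii) and $Q(r)\ge r/2$ give $\Gamma(n)\le Cn$. For $l\ge3$ and $n=(\log l)/p_l$, we have $\Gamma(n)\ge(2-1/l)^l\ge2^{l-1}$. Hence $p_l\le C2^{-l}\log l$.

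The function $\psi(y)=\log(2-e^{-y})$ is increasing and concave, with $\psi(0)=0$. So $\psi(y)\ge\psi(1)\min(1,y)$. The first displayed bound now follows from $\sum_i\psi(np_i)=\log\Gamma(n)$.

For the second bound, combine (ii) at $xn$ with $Q(n^{-1/2})\le2\sqrt x\,Q((xn)^{-1/2})$ to get
$$\Gamma(xn)\le\frac{Cx\sqrt n}{Q(n^{-1/2})}\qquad(n,x\ge1).\tag{A.1}$$
Let $W\ge5$ be a random variable with $\Pr(W\ge s)=\sqrt{5/s}$ for $s\ge5$. We claim that
$$\log\big(1+\sqrt{1-e^{-y}}\big)\le\mathbb E\,\psi(Wy)\qquad(y>0).\tag{A.2}$$
If $y\ge1/5$, then $(1-e^{-5y})^2\ge1-2e^{-5y}\ge1-e^{-y}$, so the left side is at most $\psi(5y)$. If $y<1/5$, the left side is at most $\sqrt y$, and the right side is at least $\psi(1)\sqrt{5y}\ge\sqrt y$. This proves (A.2).

Summing (A.2) over $y=xnp_i$ gives $\log\tilde\Gamma(xn)\le\mathbb E\log\Gamma(Wxn)$. Since $\mathbb E\log W<\infty$, (A.1) completes the proof. □

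**Proof of Proposition 4.6:** Because $\lambda=\log(u/v)=u-v$,
$$\mathrm{Poi}_{ux}(y)=e^{\lambda(y-x)}\,\mathrm{Poi}_{vx}(y),\qquad \mathrm{Poi}_{vx}(y)=e^{(1-v)x}v^y\,\mathrm{Poi}_x(y).\tag{A.3}$$
We have $2-g(x)=\sum_y\min\{\mathrm{Poi}_{ux}(y),\mathrm{Poi}_{vx}(y)\}$. By (A.3), this sum is at least $e^{-\lambda x}$. Bounding each minimum by the geometric mean shows that it is at most $e^{-x(\sqrt u-\sqrt v)^2/2}$. This proves the bounds on $g$, and shows that $G_m$ is finite.

By (A.3), the maximum of the two mass functions is $e^{\lambda(y-x)_+}\mathrm{Poi}_{vx}(y)$. So, for a count vector with sum $m$,
$$\Pr(Y=\mathbf y)\prod_{i>J}g(\mu_i)=e^{\lambda T_B(\mathbf y)}\,e^{m(1-v)}v^m\prod_i\mathrm{Poi}_{\mu_i}(y_i).$$
The last product equals $\mathrm{Poi}_m(m)\Pr(N=\mathbf y)$. Finally, $\lambda t_\epsilon=(u-v)t_\epsilon=1-v$, so
$$I(t_\epsilon)=\log v+\lambda q=\log v+1-v+\lambda\delta.$$
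Substituting this gives the stated identity. □
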